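\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}

\title{The Cost of Monopoly in Large Markets\\ with Social Learning and Costly Reporting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopoly platform sells a safe product and finitely many risky products to a sequence of buyers with common tastes. It pays for verifiable reviews, and reporting costs are private. We assume a finite rating scale, a continuous positive prior density, and a regular cost distribution with a finite positive density at zero. As the discounted number of buyers $N$ grows, the optimal loss relative to full information is asymptotic to a constant times $N^{1/5}$, and we characterize the constant. The ratio of the social loss under monopoly to the loss under a planner converges to $\frac45\,2^{2/5}\approx1.056$. This limit does not depend on the number of products, the prior, the rating scale or the rest of the cost distribution. It is also unchanged if both decision makers may condition bonuses on the rating. In that case, the cheapest way to buy information rewards only ratings outside an interval, and never rewards a rating that a majority of the product's buyers experience.
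\end{abstract}

\section{Introduction}

Online platforms learn about their products from reviews, and they often pay to obtain them. A buyer knows better than the platform how much trouble a review is, so a bonus that attracts the marginal reviewer overpays all the others. Zhang, Cheng and Weng (2022; henceforth ZCW) study this friction with one risky product, two states and conclusive good news. They find that a monopolist learns more slowly than a social planner, and they illustrate the welfare gap numerically. This leaves open how large the distortion is, and how much it depends on the learning technology. With several products and ordinary star ratings, beliefs are high-dimensional and their cutoff analysis is no longer available.

In this paper, we answer both questions for large markets. We keep ZCW's short-lived buyers, public record and private reporting costs. We allow any finite number of risky products, any finite rating scale, and any prior with a continuous positive density, so qualities may be correlated. Market size $N$ is the discounted number of buyers. Losses are measured against a market in which all qualities are known. Under ZCW's assumption that virtual costs are monotone and the cost density is finite and positive at zero, we obtain three results.

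First, the optimal loss is asymptotic to a constant times $N^{1/5}$, for the monopolist as well as the planner (Theorem \ref{main}). The constant is the product of a universal number, a power of the cost density at zero, and an integral over the states in which the two best products are tied. The lower bound covers all dynamic policies, not only posted bonuses.

Second, the distortion from monopoly is the same in all these environments (Theorem \ref{welfare}). In the limit, the monopolist loses about $32\%$ more than the planner from selling the wrong products, while his buyers bear about $34\%$ less reporting cost. On balance the social loss is about $5.6\%$ higher. His bonus bill is two thirds of the value he loses on wrong sales.

Third, we cover bonuses that depend on the rating, which ZCW's model excludes (Proposition \ref{rating}). A buyer who has agreed to report some ratings also conveys information by staying silent. The cheapest contracts leave an interval of ratings unreported, and this interval contains any majority rating. If most experiences with a product earn the top rating, these contracts therefore pay only for ratings below a cutoff. With binary ratings, a monopolist who may use such contracts causes in the limit at most $4/5$ of the social loss of a planner who may not.

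All our results on losses are limits as $N\to\infty$ with the other primitives fixed. ZCW's two-point prior has no density, so their model is not a special case of ours. The universal number in the first result is defined by a Gaussian control problem and we have no closed form for it, but it cancels from every comparison above.

\section{Literature Review}

Paying for evaluations goes back to Avery, Resnick and Zeckhauser (1999). The closest paper is ZCW, from which we take the economic environment and the comparison with a planner who uses direct mechanisms. Its revision (Zhang, Cheng and Weng, 2026) adds conclusive bad news and finds that paying only for verifiable good news can raise welfare when bad news is rare. Both versions use exponential bandits. Kremer, Mansour and Perry (2014) induce exploration through recommendations instead of money.

Our first theorem is a counterpart, for purchased feedback, of Lai's (1987) theorem for free feedback. He shows that optimal Bayes regret over $T$ rounds is asymptotic to $(\log T)^2$ times an integral over ties. Komiyama, Ariu, Kato and Qin (2021) determine Bayesian simple regret up to a constant factor. Like them, we first screen the products and then concentrate on the best two. Our screening is a form of successive elimination (Even-Dar, Mannor and Mansour, 2006). Regret bounds with costly data are given by Seldin et al.\ (2014) for known prices, by Abernethy et al.\ (2015) for private costs, and by Vaze and Hanawal (2021) for a cost of sampling frequency. Roth and Schoenebeck (2012) use Bayesian mechanism design to buy data for a fixed estimation task.

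Our Gaussian problem has a convex cost of sampling speed, as in Moscarini and Smith (2001). The relation \eqref{foc} between speed and value parallels theirs and ZCW's. Adusumilli (2022, 2025) derives Gaussian limits of costly sampling and bandit problems under local parameters, and obtains the Neyman allocation in the former. We use the same kind of local approximation. Because our prior is fixed, we must also control quality gaps at every larger scale.

The duality behind our price of information belongs to the theory of optimal design (Elfving, 1952). The idea of withholding an interval of uninformative signals is due to Rago, Willett and Bar-Shalom (1996), in the setting of sensor networks. To our knowledge, the sharp loss formula and the universal welfare ratios are new.

\section{Model Set Up}

A seller offers products $0,1,\dots,K$, with $K\ge1$, at zero production cost. Product $0$ is safe and gives utility $\mu_0=s$. Each risky product $l\ge1$ gives a utility, or \emph{rating}, in a finite set $X\subset[0,1]$, where $\min X<s<\max X$. Its ratings are independent draws from an unknown distribution $p_l$ with mean $\mu_l$ and standard deviation $\sigma_l$. We put $\sigma_0=0$ and $\mu^*=\max_l\mu_l$. The state $\theta=(p_1,\dots,p_K)$ lies in a product $\Theta$ of simplices. Lebesgue measure and interiors refer to the affine hull of $\Theta$.

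\begin{assumption}\label{prior}
The common prior has a continuous density $f$ on $\Theta$ that is positive in the interior.
\end{assumption}

Each buyer privately knows his cost $c$ of publishing a review. Costs are independent across buyers and independent of the state and the ratings. Their distribution $H$ on $[0,\bar c]$ has a density $h$ that is continuous and positive on $(0,\bar c]$.

\begin{assumption}\label{cost}
The distribution is regular: the virtual cost $\beta(c)=c+H(c)/h(c)$ is nondecreasing. Moreover, $h(c)\sim h_0c^{\omega-1}$ as $c\to0$ for some $h_0,\omega>0$.
\end{assumption}

Throughout, we write
\[
a=1+\frac1\omega,\qquad \gamma=\frac2{2a+1}.
\]
The leading case is a finite positive density at zero, as in ZCW. Then $\omega=1$, $a=2$ and $\gamma=2/5$.

\textbf{Timing.} One short-lived buyer arrives in each period $t=0,1,\dots$. The discount factor is $\delta=1-1/N$, so that $\sum_t\delta^t=N$. We identify buyer $t$ with his cost quantile $q_t=H(c_t)$, which is uniform on $[0,1]$.

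\textbf{Reporting.} A \emph{task} $e=(l,R)$ tells a buyer to consume product $l$ and to publish his rating if and only if it lies in $R$. Published ratings are verifiable. The \emph{outcome} $o\subset X$ is $\{x\}$ if he publishes $x$, and $X\setminus R$ if he is silent. He publishes with probability $w_e(\theta)=p_l(R)$.

A plain sale, $R=\emptyset$, is always allowed and is the only task for product $0$. Otherwise $R$ must belong to a given family $\cR$ of nonempty subsets of $X$. The \emph{neutral} regime $\cR=\{X\}$ corresponds to ZCW. The \emph{unrestricted} regime allows all nonempty sets. We call $R$ \emph{revealing} if it omits at most one rating, so that the outcome identifies the rating.

\begin{assumption}\label{reveal}
The family $\cR$ contains a revealing set.
\end{assumption}

\textbf{Buyer's Surplus.} Past cost announcements, tasks and outcomes form a public record. A buyer who accepts task $(l,R)$ gets $\E[\mu_l-c\,p_l(R)\mid\text{record}]$ minus his expected payment. His outside option is zero.

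\textbf{Seller's Policy.} After each record, the seller offers an incentive compatible and individually rational mechanism that maps the announced cost to a task and a payment. Tasks are binding, as in ZCW's planner problem. The monopolist maximizes discounted profit and the planner maximizes discounted total surplus.

A \emph{scheme} is any measurable rule that selects the task $e_t=(l_t,R_t)$ from the record and $q_t$. For a scheme and a cost schedule $m$ on $(0,1]$, define the expected misallocation and the expected reporting cost by
\[
\cM=\E\sum_t\delta^t(\mu^*-\mu_{l_t}),\qquad
\cC(m)=\E\sum_t\delta^t\,m(q_t)\,w_{e_t}(\theta).
\]
Let $L_N(m)$ be the infimum of the loss $\cM+\cC(m)$ over all schemes. The true and virtual cost schedules are $m_P=H^{-1}$ and $m_M=\beta\circ H^{-1}$. Total surplus is $N\E\mu^*$ minus the \emph{social loss} $\cM+\cC(m_P)$.

\section{Model Analysis}

Theorem \ref{main} gives the asymptotic value of the decision maker's problem, and Theorem \ref{welfare} deduces the cost of monopoly. Omitted proofs are in the Appendix.

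\subsection{Seller's Strategy}

The first step is the standard reduction to virtual costs (Myerson, 1981).

\begin{lemma}\label{virtual}
Optimal policies exist. Every optimal policy of the planner attains $L_N(m_P)$. Every optimal policy of the monopolist attains $L_N(m_M)$, earns $N\E\mu^*-L_N(m_M)$, and leaves buyers the rent $\cC(m_M)-\cC(m_P)$.

Each decision maker has an optimal policy that prices products at their posterior means, offers a finite menu of bonuses, and leaves reporting voluntary.
\end{lemma}

At these prices the monopolist's bonuses cover reporting costs plus rents, so we call $\cC(m_M)$ his \emph{bonus bill}. In the neutral regime the menu contains at most one bonus. ZCW's Full and Partial Coverage correspond to reviewers receiving the same product as other buyers or a different one.

Call a schedule $m$ \emph{admissible with constant $\kappa>0$} if it is positive, integrable, bounded away from zero on each $[q_0,1]$ with $q_0>0$, and satisfies
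\[
m(q)\sim\kappa\,a\,q^{a-1}\qquad\text{as }q\to0.
\]
By Assumption \ref{cost}, $m_P$ is admissible with constant $\kappa_0=(\omega/h_0)^{1/\omega}/a$. Since $\beta(c)\sim ac$ and $\int\beta\,dH=\bar c$, the schedule $m_M$ is admissible with constant $a\kappa_0$.

\subsection{The Price of Information}

The loss will come from close races between the two best products. Fix $0\le i<j\le K$ and let $D_{ij}=\mu_j-\mu_i$, an affine function of $\theta$. Define the measure $\nu_{ij}$ on the hyperplane $\{D_{ij}=0\}$ by $d\theta=d\nu_{ij}\,dD_{ij}$. A \emph{tie} is an interior state $y=(p_1,\dots,p_K)$ on this hyperplane. Let $T_{ij}$ be the set of ties at which all other products are strictly worse than $i$ and $j$.

A \emph{direction} is a vector $v=(v_1,\dots,v_K)$ with $v_l\in\mathbb R^X$ and $\sum_xv_l(x)=0$, such that $v_l=0$ for $l\notin\{i,j\}$ and $D_{ij}(y+v)=1$. A \emph{design} $\lambda$ gives a mass $\lambda_e\ge0$ to each task $e=(l,R)$ with $l\in\{i,j\}\setminus\{0\}$ and $R\in\cR$. The Fisher information of a task and of a design in direction $v$ is
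\[
I_e(y,v)=\sum_{o}\frac{v_l(o)^2}{p_l(o)},\qquad I(y,\lambda,v)=\sum_e\lambda_eI_e(y,v),
\]
where $o$ runs over the nonempty outcomes of $e$ and $v_l(o)=\sum_{x\in o}v_l(x)$. The cost of a design is
\[
Q(y,\lambda)=\int_0^1\Big(\sum_{e:\,w_e(y)>t}\lambda_e\Big)^a dt .
\]
By the layer-cake formula, this is the least value of $\int_0^\infty aq^{a-1}w_{e(q)}(y)\,dq$ over assignments that give each task $e$ to a set of measure $\lambda_e$ and plain sales to all other $q$. It is attained by the \emph{sorted assignment}, which gives tasks with higher $w_e(y)$ to lower $q$. The \emph{price of information} is
\begin{equation}\label{price}
\pi_{ij}(y)=\min\{Q(y,\lambda):\ I(y,\lambda,v)\ge1\text{ for every direction }v\}.
\end{equation}
We call a minimizer a \emph{cheapest design}. In the neutral regime, Lemma \ref{design} shows that $\pi_{ij}=(\sigma_i+\sigma_j)^{2a}$. The prior, the products and the regime enter our formula only through
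\[
\Gamma=\sum_{0\le i<j\le K}\int_{T_{ij}}\pi_{ij}(y)^\gamma f(y)\,d\nu_{ij}(y).
\]

\subsection{Seller's Value in a Large Market}

The universal constant comes from the following Gaussian problem. Fix $M\ge1$, $\varepsilon\in(0,1]$ and an integer $J\ge1$. Given a quality gap $g$, let $S_1,S_2,\dots$ be a random walk from $0$ with $\mathcal N(g\varepsilon,\varepsilon)$ increments. After observing $S_1,\dots,S_k$, a controller chooses a speed $u_k\ge0$. The discount weights are $z_0=1$ and $z_k=z_{k-1}u_k/(u_k+\varepsilon)$. His loss is
\[
\ell(g)=\E_g\sum_{k=1}^J(z_{k-1}-z_k)\big(|g|\mathbf 1\{gS_k<0\}+u_k^a\big).
\]
Let $A(M,\varepsilon,J)$ be the infimum of $\int_{-M}^M\ell(g)\,dg$ over his rules, and put
\[
A_a=\sup_{M,\varepsilon,J}A(M,\varepsilon,J).
\]
This number depends only on $a$.

\begin{theorem}\label{main}
Under Assumptions \ref{prior}--\ref{reveal}, both $A_a$ and $\Gamma$ are positive and finite. For every admissible schedule $m$ with constant $\kappa$,
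\[
L_N(m)=(1+o(1))\,A_a\,\Gamma\,\kappa^{\gamma}\,N^{1/(2a+1)}\qquad\text{as }N\to\infty.
\]
\end{theorem}

For intuition, resolving a gap $d$ takes about $d^{-2}$ reviews. Collecting them within the life of the market requires a fraction $1/(Nd^2)$ of buyers to report, at a cost of about $\kappa(Nd^2)^{-a}$ per period. This equals the stake $d$ when $d=\kappa^{1/(2a+1)}\Delta$, where
\[
\Delta=N^{-a/(2a+1)}.
\]
Gaps of this size have prior probability of order $d$ and cause a loss of order $Nd$. The expected loss should therefore be of order $\kappa^\gamma N\Delta^2=\kappa^\gamma N^{1/(2a+1)}$.

The lower bound measures time by accumulated Fisher information, which turns an arbitrary scheme into a control for the Gaussian problem. The upper bound first eliminates clearly inferior products, recruiting fewer reviewers as the race tightens. It then follows the Gaussian rule on the last two products, using a cheapest design. These schemes do not use the prior.

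As an example, take $a=2$, the neutral regime, $X=\{0,1\}$ and independent uniform qualities. The monopolist's profit falls short of $N\E\mu^*$ by $(1+o(1))A_2\Gamma h_0^{-2/5}N^{1/5}$, where
\[
\Gamma=Ks^{K-1}\big(s(1-s)\big)^{4/5}+\binom K2\int_s^1\mu^{K-2}\big(4\mu(1-\mu)\big)^{4/5}d\mu .
\]

\subsection{Welfare Analysis}

\begin{theorem}\label{welfare}
Let Assumptions \ref{prior}--\ref{reveal} hold. For each $N$, take any optimal policies of the monopolist and the planner under the same family $\cR$, and mark their losses by superscripts $M$ and $P$. As $N\to\infty$,
\[
\frac{\cM^M+\cC^M(m_P)}{\cM^P+\cC^P(m_P)}\longrightarrow a^\gamma\Big(1-\gamma+\frac\gamma a\Big)>1 .
\]
Moreover,
\[
\frac{\cM^M}{\cM^P}\to a^\gamma,\qquad
\frac{\cC^M(m_P)}{\cC^P(m_P)}\to a^{\gamma-1},\qquad
\frac{\cC^M(m_M)}{\cM^M}\to\frac\gamma{1-\gamma}.
\]
For $a=2$, these four limits are $\frac45\,2^{2/5}$, $2^{2/5}$, $2^{-3/5}$ and $\frac23$.
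\end{theorem}

\begin{proof}
Let $m'\le m$ be admissible with constants $\kappa'$ and $\kappa$, and take schemes that attain $L_N(m)$. For $|t|<1$, the schedule $m+tm'$ is admissible with constant $\kappa+t\kappa'$. Evaluating the same schemes under it and applying Theorem \ref{main} gives
\[
L_N(m)+t\,\cC(m')\ \ge\ L_N(m+tm')=\big((1+t\kappa'/\kappa)^\gamma+o(1)\big)L_N(m).
\]
Let $N\to\infty$, and then let $t\to0$ from each side. This yields $\cC(m')/L_N(m)\to\gamma\kappa'/\kappa$.

By Lemma \ref{virtual}, we may apply this with $(m,m')$ equal to $(m_P,m_P)$, $(m_M,m_M)$ and $(m_M,m_P)$. The three limits are $\gamma$, $\gamma$ and $\gamma/a$. Misallocation therefore makes up a limiting share $1-\gamma$ of both $L_N(m_P)$ and $L_N(m_M)$. Theorem \ref{main} also gives $L_N(m_M)/L_N(m_P)\to a^\gamma$, and the stated limits follow. Finally, $1-\gamma+\gamma/a>a^{-\gamma}$ by the weighted inequality of arithmetic and geometric means.
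\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}\hline
 & Misallocation & Reporting cost & Social loss\\\hline
Planner & $0.600$ & $0.400$ & $1.000$\\\hline
Monopolist & $0.792$ & $0.264$ & $1.056$\\\hline
\end{tabular}
\caption{Limiting losses for $a=2$, in units of the planner's social loss}\label{tab}
\end{table}

Table \ref{tab} shows why the welfare effect is much smaller than the effect on purchases. Slower learning adds $0.192$ to misallocation, but saved reporting costs offset $0.136$ of it.

\section{Rating-Dependent Bonuses}

By Theorem \ref{main}, the rules on bonuses affect the leading term only through the price of information. We can therefore compare regimes by solving the static problem \eqref{price}.

\begin{proposition}\label{rating}
Let Assumptions \ref{prior}--\ref{reveal} hold.
\begin{enumerate}
\item In the unrestricted regime, suppose that $(l,R)$ has positive mass in a cheapest design at a tie. Then $X\setminus R$ is a nonempty set of consecutive ratings, and it contains any rating $x$ with $p_l(x)>1/2$.
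\item The constant $\Gamma$ is strictly smaller in the unrestricted regime than in the neutral one.
\item If $X=\{0,1\}$, then $\pi_{ij}=(\sigma_i+\sigma_j)^{2a}\min_{R\in\cR}p_j(R)$.
\end{enumerate}
\end{proposition}

Take $a=2$, binary ratings, one risky product and $s=0.9$. Relative to neutral bonuses, paying only for good reviews multiplies the limiting loss by $0.9^{2/5}\approx0.96$. Paying only for bad reviews multiplies it by $0.1^{2/5}\approx0.40$. The ranking is reversed when $s<1/2$, because good experiences are then the rare ones in a close race.

For $a=2$, binary ratings and any $K$, part 3 shows that moving from the neutral to the unrestricted regime multiplies $\Gamma$ by at most $2^{-2/5}$. By Theorem \ref{welfare}, the limiting social loss of an unrestricted monopolist is then at most $4/5$ of that of a neutral planner. These gains rely on verifiable ratings and on a record that shows which contract a silent buyer accepted.

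\section{Conclusion}

In a large market with a continuous prior, the cost of learning from paid reviews is determined by close races between two products and by the buyers who mind reviewing least. Private information multiplies the cost of these buyers by a constant factor. Since the loss is a power of that cost, the relative distortion from monopoly depends only on the exponent of the cost distribution at zero. The rate of convergence remains open, as does the case of buyers with different tastes.

\appendix
\section{Appendix: Proofs}

The letter $C$ denotes constants that do not depend on $N$. We drop the subscript $ij$ when the pair is fixed. We use the facts
\[
N^a\Delta^{2a+1}=1,\qquad N\Delta^2=\Delta^{-1/a}\to\infty,\qquad N\Delta^3\to0,
\]
the last of which holds because $a>1$.

\subsection{Proof of Lemma \ref{virtual} (Virtual Costs)}

Fix a record. Let $\bar w(c)$ be the posterior probability that type $c$ publishes, and let $U(c)$ be his surplus. Incentive compatibility gives $U(c)=U(\bar c)+\int_c^{\bar c}\bar w$. His expected surplus is thus $U(\bar c)+\E[\bar w(c)H(c)/h(c)]$. Since $U(\bar c)\ge0$, profit is at most $N\E\mu^*-\cM-\cC(m_M)$, with equality exactly when $U(\bar c)=0$ after almost every record. It remains to show that, for $m\in\{m_P,m_M\}$, the value $L_N(m)$ is attained by a policy of the stated form with $U(\bar c)=0$.

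Minimizing $\cM+\cC(m)$ is a discounted dynamic program with bounded expected stage costs on the countable set of reachable posteriors. Its Bellman equation minimizes $\int_0^1[Y_{e(q)}+m(q)\bar w_{e(q)}]\,dq$. Here $\bar w_e$ is the posterior mean of $w_e$, and $Y_e$ is the expected misallocation plus continuation loss of task $e$. Minimize pointwise, breaking ties in a fixed order. There are finitely many tasks and $m$ is nondecreasing, so the minimizer is a step function along which $\bar w$ is nonincreasing.

The function $U(c)=\int_c^{\bar c}\bar w$ is then convex, piecewise linear and nonnegative. It vanishes where $\bar w=0$. On a step with $\bar w_e>0$, it equals $\bar w_e(b_e-c)$ for some $b_e$, and $b_e\ge c$ on that step. By convexity, $U(c)\ge\bar w_e(b_e-c)^+$ for all $c$.

Now offer each task in use at the posterior mean of its product, with bonus $b_e$ for publishing a rating in its set $R$. A buyer who selects $e$ and reports only when he wishes gets $\bar w_e(b_e-c)^+$. Hence every type is willing to select his own task and carry it out. \qed

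\subsection{Duality for the Price of Information}

For a tie $y$ and a direction $v$, let $F(y,v)=\max\{I(y,\lambda,v):Q(y,\lambda)\le1\}$. By homogeneity,
\begin{equation}\label{dual}
Q(y,\lambda)\ge F(y,v)^{-a}\,I(y,\lambda,v)^a\qquad\text{for every design }\lambda.
\end{equation}

\begin{lemma}\label{design}
The function $F$ is continuous. The price $\pi$ is continuous, and $0<\pi\le(\sigma_i+\sigma_j)^{2a}$, with equality on the right in the neutral regime. Cheapest designs exist and are locally bounded in $y$. There are directions $v^y$, locally bounded in $y$, with $F(y,v^y)^{-a}=\pi(y)$.

Define scores by $\psi_e(o)=v^y_l(o)/p_l(o)$. Every cheapest design $\lambda$ at $y$ satisfies
\begin{equation}\label{score}
\sum_e\lambda_e\E_\theta\psi_e=D(\theta)\quad\text{for all }\theta\in\Theta,\qquad
\sum_e\lambda_e\E_y\psi_e^2=I(y,\lambda,v^y)=1 .
\end{equation}
\end{lemma}

\begin{proof}
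The cost $Q$ is jointly continuous. In $\lambda$ it is convex, homogeneous of degree $a$, and at least $(\min_ew_e)(\sum_e\lambda_e)^a$. So $\{Q\le1\}$ is compact and convex. Also, $F$ is the maximum of $I/Q^{1/a}$ over the unit simplex of designs, and is therefore continuous.

Unit mass on a revealing task shows that $F(y,v)\ge\max_l|v_l|^2$. Hence $F^*(y)=\min_vF(y,v)$ is positive and continuous, and its minimizers $v^y$ are locally bounded. The function $I$ is continuous, linear in $\lambda$ and convex in $v$, and $\lambda$ ranges over a compact convex set. The minimax theorem (Sion, 1958) gives
\[
\max_{Q(y,\lambda)\le1}\ \inf_vI(y,\lambda,v)=F^*(y).
\]
By homogeneity, the minimum in \eqref{price} is attained and equals $F^*(y)^{-a}$. The lower bound on $Q$ shows that cheapest designs are locally bounded.

Let $\lambda$ be a cheapest design. Feasibility and \eqref{dual} give $I(y,\lambda,v^y)=1$. So $v^y$ minimizes the quadratic form $I(y,\lambda,\cdot)$ subject to the linear constraint $D(y+v)=1$, and the minimum is $1$. The first-order condition is
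\[
\sum_e\lambda_e\sum_o\psi_e(o)\,v'_l(o)=D(y+v')
\]
for every $v'$ whose components each sum to zero. Taking $v'=\theta-y$ and using $\E_y\psi_e=0$ proves \eqref{score}.

For a revealing task $e$ on product $l$, the Cauchy--Schwarz inequality gives $|\sum_xxv_l(x)|\le\sigma_l\sqrt{I_e}$. Give mass $\sigma_l(\sigma_i+\sigma_j)$ to one such task on each risky product of the pair. A second use of Cauchy--Schwarz gives $1\le\sum_l\sigma_l\sqrt{I_e}\le I(y,\lambda,v)^{1/2}$. This design is feasible and has total mass $(\sigma_i+\sigma_j)^2$, which proves the upper bound on $\pi$.

Conversely, consider the direction
\[
v_l(x)=\pm\frac{p_l(x)(x-\mu_l)}{\sigma_l(\sigma_i+\sigma_j)},
\]
with the plus sign for $j$, and the minus sign for $i$ if $i\ne0$. Every revealing task on the pair has $I_e=(\sigma_i+\sigma_j)^{-2}$. So if all sets in $\cR$ are revealing, every feasible design has total mass at least $(\sigma_i+\sigma_j)^2$. This proves the formula for the neutral regime.
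\end{proof}

It follows that $\Gamma<\infty$. Also $\Gamma>0$, because $\nu_{01}(T_{01})>0$. The objects in Lemma \ref{design} involve only the distributions of products $i$ and $j$. We choose $v^y$ and a cheapest design $\lambda^y$ as functions of these distributions alone.

\subsection{Solution of the Gaussian Problem}

Fix $M,\varepsilon,J$ and put $\bar u=(M/(a-1))^{1/a}$. The likelihood ratio of $g$ against $0$ after $k$ steps is $\Lambda_k(g,S)=\exp(gS-g^2k\varepsilon/2)$. Define
\[
W_k(S)=\int_{-M}^M\Lambda_k\,dg,\qquad
G_k(S)=\min\Big\{\int_0^Mg\Lambda_k\,dg,\ \int_{-M}^0|g|\Lambda_k\,dg\Big\},
\]
\[
\Psi(z,z')=\max_{0\le u\le\bar u}\big[a\varepsilon u^{a-1}z'-(a-1)u^a(z-z')\big]\ \ge0 .
\]

\begin{lemma}\label{gauss}
The value $A(M,\varepsilon,J)$ is positive. It is attained by speeds $u_k=u_k^*(S_k)$, where each $u^*_k:\mathbb R\to[0,\bar u]$ is continuous.

Moreover, let $1=z_0\ge z_1\ge\dots\ge z_J\ge0$ and $0=S_0,S_1,\dots,S_J$ be random variables such that each $S_k-S_{k-1}$ is $\mathcal N(0,\varepsilon)$ and independent of $(z_r,S_r)_{r<k}$. Then
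\begin{equation}\label{relaxed}
\E\sum_{k=1}^J\big[(z_{k-1}-z_k)G_k(S_k)+W_k(S_k)\Psi(z_{k-1},z_k)\big]\ge A(M,\varepsilon,J).
\end{equation}
\end{lemma}

\begin{proof}
A change of measure gives $\int_{-M}^M\ell\,dg=\E_0\sum_k(z_{k-1}-z_k)(G_k+W_ku_k^a)$. By backward induction, $A(M,\varepsilon,J)=\E_0V_1(S_1)$, where $V_{J+1}=0$ and
\[
V_k=\min_{u\ge0}\frac{\varepsilon(G_k+W_ku^a)+u\bar V_k}{\varepsilon+u},\qquad
\bar V_k(S)=\E_0V_{k+1}(S+S_1).
\]
The minimum is attained because $a>1$, and $0<V_k\le G_k\le M^2/2$. A minimizer $u^*_k$ also minimizes the convex function $\varepsilon(G_k-V_k+W_ku^a)-u(V_k-\bar V_k)$, whose minimum value is zero. Whether or not $u_k^*=0$, this and the first-order condition give
\begin{equation}\label{foc}
G_k-V_k=(a-1)W_k(u_k^*)^a,\qquad V_k-\bar V_k\le a\varepsilon W_k(u_k^*)^{a-1}.
\end{equation}
Since $G_k\le MW_k$, we get $u_k^*\le\bar u$. The minimum may thus be taken over $[0,\bar u]$, and $V_k$ is continuous by induction. By \eqref{foc}, so is $u_k^*$.

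For $z\ge z'\ge0$, insert $u^*_k$ in the definition of $\Psi$ and use \eqref{foc}. This gives
\[
(z-z')G_k+W_k\Psi(z,z')\ge zV_k-z'\bar V_k .
\]
Independence gives $\E[z_k\bar V_k(S_k)]=\E[z_kV_{k+1}(S_{k+1})]$ for $k<J$, and $\bar V_J=0$. The expectations therefore telescope to $\E V_1(S_1)$, which proves \eqref{relaxed}.
\end{proof}

\subsection{Proof of Theorem \ref{main} (Lower Bound)}

For a given scheme, let $\mathrm{Loss}(\theta)$ denote $\cM+\cC(m)$ computed conditionally on $\theta$.

\begin{lemma}\label{local}
Fix $y\in T_{ij}$, a direction $v$, and $0<\pi'<F(y,v)^{-a}$. Put $\Delta'=(\kappa\pi')^{1/(2a+1)}\Delta$ and $\theta_g=y+g\Delta'v$. For every sequence of schemes and all $M,\varepsilon,J$,
\[
\liminf_{N\to\infty}\frac1{N\Delta'}\int_{-M}^M\mathrm{Loss}(\theta_g)\,dg\ge A(M,\varepsilon,J).
\]
\end{lemma}

\begin{proof}
From period $N^2$ on, modify the scheme to give every buyer a revealing task on a product with $v_l\ne0$. This changes the loss by $O(Ne^{-N})$. Given the record before period $t$, let $e_t(q)$ be the task of quantile $q$. Define the information speed and the expected reporting cost of that period by
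\[
\hat u_t=N\Delta'^2\int_0^1I_{e_t(q)}(y,v)\,dq,\qquad
\hat c_t(g)=\int_0^1m(q)\,w_{e_t(q)}(\theta_g)\,dq .
\]
Plain sales and tasks on products outside the pair have $I_e=0$.

\emph{Step 1: the cost of speed.} We claim that for large $N$, after every record,
\begin{equation}\label{tangent}
\hat c_t(g)\ge\Delta'\big[au^{a-1}\hat u_t-(a-1)u^a\big]\qquad\text{for all }|g|\le M,\ 0\le u\le\bar u .
\end{equation}
We have $\pi'F(y,v)^a<1$, and $y$ is interior. So there is $q_0>0$ such that, for large $N$, all tasks $e$ and all $q\le q_0$,
\[
m(q)w_e(\theta_g)\ge\pi'F(y,v)^a\,\kappa aq^{a-1}w_e(y).
\]
Write $\hat u_t=u'+u''$, where $u'$ comes from $q\le q_0$ and $u''$ from $q>q_0$. By the definition of $Q$ and \eqref{dual}, the quantiles below $q_0$ cost at least
\[
\kappa\pi'\Big(\frac{u'}{N\Delta'^2}\Big)^a=\Delta'u'^a\ge\Delta'\big[au^{a-1}u'-(a-1)u^a\big].
\]
Above $q_0$, the cost $m(q)w_e(\theta_g)$ of a task with $R\neq\emptyset$ is bounded away from zero, while $I_e$ is bounded. These quantiles therefore cost at least $u''/(CN\Delta'^2)$. Since $N\Delta^3\to0$, this is eventually at least $\Delta'a\bar u^{a-1}u''$. Adding the two bounds proves \eqref{tangent}.

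\emph{Step 2: the information clock.} Put $t_0=0$. Let $t_k$ be the first time with $\sum_{t_{k-1}\le t<t_k}\hat u_t\ge N\varepsilon$, and call these periods block $k$. By our modification, $t_k$ is a bounded stopping time for each $N$. Put $z_k=\delta^{t_k}$. Within block $k$,
\[
\sum_t\delta^t=N(z_{k-1}-z_k),\qquad\sum_t\delta^t\hat u_t\ge N\varepsilon z_k .
\]
Summing \eqref{tangent} and maximizing over $u$ shows that $\sum_t\delta^t\hat c_t(g)\ge N\Delta'\Psi(z_{k-1},z_k)$ in this block.

For large $N$, any sale causes misallocation of at least $\Delta'|g|$ either for all $g\in(0,M]$ or for all $g\in[-M,0)$. The first alternative holds unless $j$ is sold, and the second holds if $j$ is sold.

Let $o_t$ be the outcome in period $t$. Put $\xi_t=\Delta'v_{l_t}(o_t)/p_{l_t}(o_t)$, with $\xi_t=0$ for a plain sale. The likelihood ratio of $\theta_g$ against $y$ for the record before $t_k$ is $\Lambda^N_k(g)=\prod_{t<t_k}(1+g\xi_t)$. Define $G^N_k$ and $W^N_k$ like $G_k$ and $W_k$, with $\Lambda_k^N$ in place of $\Lambda_k$. All quantities from block $k$ are determined by the record before $t_k$. Changing measure and integrating over $g$ therefore gives
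\begin{equation}\label{prelimit}
\frac1{N\Delta'}\int_{-M}^M\mathrm{Loss}(\theta_g)\,dg\ge\E_y\sum_{k=1}^J\big[(z_{k-1}-z_k)G^N_k+W^N_k\Psi(z_{k-1},z_k)\big].
\end{equation}

\emph{Step 3: the limit.} Under $y$, the $\xi_t$ are martingale differences with $|\xi_t|\le C\Delta$ and conditional variance $\hat u_t/N$. The conditional variances in each block sum to a number in $[\varepsilon,\varepsilon+C\Delta^2]$. The sum $\sum_{t<t_k}(\xi_t^2-\hat u_t/N)$ has mean zero and variance $O(\Delta^2)$, so $\sum_{t<t_k}\xi_t^2\to k\varepsilon$ in probability. Put $S^N_k=\sum_{t<t_k}\xi_t$. Expanding the logarithm gives
\[
\sup_{|g|\le M}\big|\log\Lambda^N_k(g)-\log\Lambda_k(g,S^N_k)\big|\to0\quad\text{in probability}.
\]
Hence $G_k^N/G_k(S_k^N)$ and $W_k^N/W_k(S_k^N)$ tend to $1$ in probability.

We use the following form of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1 and the remarks on constant limiting variance). If martingale differences are bounded by constants tending to zero, and their conditional variances have a sum tending to $\varepsilon$ in probability, then their sum converges in law to $\mathcal N(0,\varepsilon)$. This applies to block $k$ conditionally on any sequence of records before $t_{k-1}$. So the conditional law of $S^N_k-S^N_{k-1}$ converges to $\mathcal N(0,\varepsilon)$ uniformly over those records.

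The vectors $(z_k,S^N_k)_{k\le J}$ are thus tight, and each subsequential limit satisfies the hypotheses of \eqref{relaxed}. The integrand in \eqref{relaxed} is continuous and nonnegative. Fatou's lemma for convergence in law, applied to \eqref{prelimit}, completes the proof.
\end{proof}

Now fix $\eta\in(0,1/2)$. For $y_0\in T_{ij}$, take $v=v^{y_0}$ and $\pi'=(1-\eta)\pi(y_0)$. By Lemma \ref{design}, all $y$ in a neighborhood of $y_0$ satisfy
\[
(1-2\eta)\pi(y)\le\pi'<F(y,v)^{-a}.
\]
The sets $T_{ij}$ are disjoint. By inner regularity, we can choose finitely many disjoint compact cells, each inside one such neighborhood, that carry all but $\eta$ of the integral $\Gamma$.

For large $N$, the cylinders $\{y+g\Delta'v:\ y\in\text{cell},\ |g|\le M\}$ are disjoint and lie in $\Theta$. On each of them $d\theta=\Delta'\,d\nu\,dg$. Discard the loss outside the cylinders. Lemma \ref{local}, the continuity of $f$ and Fatou's lemma give
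\[
\liminf_{N\to\infty}\frac{L_N(m)}{N\Delta^2}\ge A(M,\varepsilon,J)\,\kappa^\gamma(1-2\eta)^\gamma(\Gamma-\eta).
\]
Letting $\eta\to0$ and taking the supremum over $M,\varepsilon,J$ yields
\begin{equation}\label{lower}
\liminf_{N\to\infty}\frac{L_N(m)}{N\Delta^2}\ge A_a\Gamma\kappa^\gamma .
\end{equation}

\subsection{Proof of Theorem \ref{main} (Upper Bound)}

The scheme has parameters $B\ge2$, $\eta>0$ and $M,\varepsilon,J$, all fixed as $N\to\infty$. In this subsection, $C$ depends on none of them, while $C_\eta$ and $c_\eta>0$ may depend on $\eta$. Admissibility gives $\int_0^qm\le Cq^a$ for all $q\le1$.

\subsubsection{Screening}

Put $\rho_r=2^rB\Delta$ and $n_r=\lceil8\rho_r^{-2}\log(\rho_r/\Delta)\rceil$. Let $\bar r$ satisfy $\rho_{\bar r}\in(1/2,1]$. Starting with all products, run stages $r=\bar r,\dots,0$ as long as at least two products survive.

In stage $r$, give revealing tasks to buyers with $q\le\rho_r^{1/a}$ until each surviving risky product has $n_r$ fresh ratings. Sell some surviving product to the other buyers. Then discard each product whose stage average is more than $\rho_r$ below the highest one. The average of the safe product is $s$.

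Consider a pair with gap $d=|D_{ij}(\theta)|$. By Hoeffding's inequality, the difference of its stage averages deviates from its mean by $t$ or more in a given direction with probability at most $e^{-n_rt^2/2}$. Put $\chi(t)=\exp(-((t-1)^+)^2)$. Since $n_r\rho_r^2/2\ge4\log(\rho_r/\Delta)>1$,
\begin{align}
\Pr{}_\theta(\text{both survive stage }r)&\le\chi(d/\rho_r),\label{survive}\\
\Pr{}_\theta(\text{the worse leads by more than }\rho_r\text{ in stage }r)&\le(\Delta/\rho_r)^4e^{-d^2/\rho_r^2}.\label{upset}
\end{align}

Let $Z$ be $\mu^*$ minus the highest mean among the final survivors. The best surviving mean falls only through an event of the kind in \eqref{upset}, and then by at most that pair's gap. Thus
\[
\E_\theta Z\le\sum_r\sum_{\text{pairs}}d\,(\Delta/\rho_r)^4e^{-d^2/\rho_r^2}.
\]
Each gap has a bounded density under the prior. Summing over $r$ gives
\begin{equation}\label{drop}
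\sup_\theta\E_\theta Z\le C\Delta,\qquad\E Z\le C\Delta^2B^{-2}.
\end{equation}
We charge the loss $NZ$ once. From now on, misallocation is measured against the best current survivor.

Given $\theta$ and the survivors, stage $r$ lasts at most $Kn_r\rho_r^{-1/a}$ periods in expectation. Each period has expected reporting cost at most $C\rho_r$, and misallocation at most the largest gap among survivors. By \eqref{survive}, a pair enters stage $r$ with probability at most $\chi(d/(2\rho_r))$. This also holds for $r=\bar r$, since $d\le1$. The expected loss of stage $r$ is therefore at most
\[
Cn_r\rho_r^{-1/a}\sum_{\text{pairs}}\E\Big[(d+\rho_r)\,\chi\Big(\frac d{2\rho_r}\Big)\Big]\le C\rho_r^{-1/a}\log(\rho_r/\Delta).
\]
Summing over $r$ and adding $N\E Z$, the loss charged to screening is at most
\begin{equation}\label{screen}
CN\Delta^2B^{-1/a}\log B .
\end{equation}

\subsubsection{The Last Two Products}

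Suppose that exactly two products $i<j$ survive. Let $\hat y$ be the orthogonal projection of their stage-$0$ empirical distributions onto $\{D_{ij}=0\}$. Here we use only the coordinates of the risky products in the pair. If all probabilities in $\hat y$ are at least $\eta$, run the following \emph{duel}. In every other case, sell one survivor forever and ask for no more reviews.

Put $\tau(y)=(\kappa\pi(y))^{1/(2a+1)}$ and $\hat\Delta=\tau(\hat y)\Delta$. A \emph{batch at speed $u$} lasts $\lceil N\varepsilon/u\rceil$ periods. In each of them it uses the sorted assignment of the design $u\lambda^{\hat y}/(N\hat\Delta^2)$. The score of a period is $\hat\Delta\psi_e(o)$, with $\psi$ computed at $\hat y$, and is zero for a plain sale. Let $S_k$ be the total score of the first $k$ batches.

Batch $1$ has speed $1$, and its plain sales are of product $i$. For $k=1,\dots,J$, batch $k+1$ has speed
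\[
\tilde u_k=\max\Big\{\frac1N,\ \frac\varepsilon{\log(1+\varepsilon/u_k^*(S_k))}\Big\},
\]
where the second entry is zero if $u_k^*(S_k)=0$. Its plain sales are of product $j$ if $S_k>0$, and of product $i$ otherwise. After batch $J+1$, sell the product indicated by $S_J$ forever, without reviews.

Since $\log(1+t)\ge t/(1+t)$, we have $\tilde u_k\le u_k^*(S_k)+\varepsilon\le\bar u+1$ for large $N$. The possible values of $\hat y$ lie in a compact set. By Lemma \ref{design}, $\lambda^{\hat y}$, $\psi$, $\tau$ and $1/\tau$ are at most $C_\eta$ there. The fraction of buyers asked to report is therefore at most $C_\eta(\bar u+1)/(N\Delta^2)$, which tends to zero. Using $(\bar u+1)^a\le CM$, the expected loss of the duel, discounted from its start, satisfies
\begin{equation}\label{crude}
\mathrm{Duel}(\theta,\hat y)\le N\big(|D(\theta)|+C_\eta M\Delta\big)\qquad\text{for all }\theta .
\end{equation}

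Let $\ell^*$ be the loss of the optimal Gaussian rule, and let $\Phi$ be the standard normal distribution function. Define
\[
\bar\ell(g)=\ell^*(g)+\varepsilon(|g|+1)+a\varepsilon(\bar u+1)^{a-1}+|g|\,\Phi(-|g|\sqrt{J\varepsilon}).
\]

\begin{lemma}\label{duel}
Suppose that $\theta_N\to y$, that $\hat y_N\to y$ in the coordinates of the pair, and that $D(\theta_N)/\hat\Delta\to g$. Then
\[
\limsup_{N\to\infty}\frac{\mathrm{Duel}(\theta_N,\hat y_N)}{N\hat\Delta}\le\bar\ell(g).
\]
\end{lemma}

\begin{proof}
All estimates below are uniform over speeds $u\in(0,\bar u+1]$. The expected reporting cost per period is
\[
(1+o(1))\,\kappa\pi(\hat y_N)\Big(\frac u{N\hat\Delta^2}\Big)^a=(1+o(1))\,\hat\Delta u^a .
\]
Buyers who are asked to report form a vanishing fraction, so their total misallocation is $o(N\hat\Delta)$.

By \eqref{score}, a period's score has mean $(g+o(1))u/N$ and variance $(1+o(1))u/N$. It is bounded by $C_\eta\Delta$. Given the past, the scores within a batch are independent and identically distributed. By the Berry--Esseen theorem, the conditional law of their sum tends uniformly to $\mathcal N(g\varepsilon,\varepsilon)$. So $(S_1,\dots,S_J)$ converges in law to the Gaussian walk with gap $g$.

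The discount factor across batch $k+1$ is
\[
e^{-\varepsilon/\tilde u_k}+o(1)=\frac{u_k^*(S_k)}{u_k^*(S_k)+\varepsilon}+o(1).
\]
This batch thus has discounted length at most $N(z_{k-1}-z_k+o(1))$, where the $z_k$ are computed from $u_1^*(S_1),\dots,u_k^*(S_k)$ as in the Gaussian problem. Also $\tilde u_k^a\le(u_k^*)^a+a\varepsilon(\bar u+1)^{a-1}$.

The functions $u_k^*$ are bounded and continuous, and the limiting $S_k$ has no atom at zero. After division by $N\hat\Delta$, batches $2,\dots,J+1$ therefore contribute at most $\ell^*(g)+a\varepsilon(\bar u+1)^{a-1}$ in the limit. Batch $1$ contributes at most $\varepsilon(|g|+1)$. The periods after the last batch contribute at most $|g|\Phi(-|g|\sqrt{J\varepsilon})$.
\end{proof}

\subsubsection{Integration over the Prior}

Charge a pair the loss of its duel if it has one. If both its products survive without a duel, charge it $N|D_{ij}|$. These charges cover the remaining loss after screening. Let $r_{ij}(\theta)$ be the expected charge.

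Fix a direction $v_0$ and write $\theta=y+\zeta\Delta v_0$ with $D(y)=0$, so that $d\theta=\Delta\,d\nu\,d\zeta$. Put $f=r_{ij}=0$ outside $\Theta$. Only a bounded set of $y$ matters. By \eqref{survive} and \eqref{crude},
\begin{equation}\label{dominate}
\frac{r_{ij}(\theta)}{N\Delta}\le(|\zeta|+C_\eta M)\Pr{}_\theta(i,j\text{ survive})\le(|\zeta|+C_\eta M)\,\chi(|\zeta|/B).
\end{equation}
The last bound is integrable, so the reverse Fatou lemma applies.

The boundary of $\Theta$ and the ties with a third product are $\nu$-null. Excluding countably many values of $\eta$, so is the set of ties whose smallest rating probability in the pair equals $\eta$. Let $T^\eta_{ij}$ be the part of $T_{ij}$ where this probability exceeds $\eta$. Points $y\notin\Theta$ contribute zero in the limit. For fixed $y$ and $\zeta$, three cases remain.
\begin{enumerate}
\item \emph{A third product is better at $y$ by some $d_0>0$.} For large $N$, if $i$ survives then either $Z\ge d_0/3$, or $i$ survives together with a product that is better by at least $d_0/3$. Both events have vanishing probability, by \eqref{drop} and \eqref{survive}. So $r_{ij}/(N\Delta)\to0$.
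\item \emph{$y\in T_{ij}\setminus T^\eta_{ij}$.} Since $n_0\to\infty$, the probability that both products survive and $\hat y$ lies outside a given neighborhood of $y$ tends to zero. A duel thus has vanishing probability, and $\limsup r_{ij}/(N\Delta)\le|\zeta|\chi(|\zeta|/B)$.
\item \emph{$y\in T^\eta_{ij}$.} By \eqref{survive}, a third product survives together with $i$ with vanishing probability. With the consistency of $\hat y$, this shows that survival of the pair without a duel has vanishing probability. Lemma \ref{duel} and \eqref{crude} give $\limsup r_{ij}/(N\Delta)\le\tau(y)\,\bar\ell(\zeta/\tau(y))$.
\end{enumerate}
In case 3, we use this bound for $|\zeta|\le M\tau(y)$ and use \eqref{dominate} otherwise. Recall that $\tau^2=(\kappa\pi)^\gamma$. Adding \eqref{screen}, we obtain
\begin{align*}
\limsup_{N\to\infty}\frac{L_N(m)}{N\Delta^2}\le{}&\Gamma\kappa^\gamma\int_{-M}^M\bar\ell(g)\,dg
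+C_\eta\int_{|\zeta|>c_\eta M}(|\zeta|+M)\,\chi(|\zeta|/B)\,d\zeta\\
&+CB^2\sum_{i<j}\nu_{ij}(T_{ij}\setminus T^\eta_{ij})+CB^{-1/a}\log B .
\end{align*}
The right side is finite, so \eqref{lower} shows that $A_a<\infty$. Lemma \ref{gauss} gives $A_a>0$. Furthermore,
\[
\int_{-M}^M\bar\ell(g)\,dg\le A_a+\varepsilon\big(M^2+2M+2Ma(\bar u+1)^{a-1}\big)+\frac1{2J\varepsilon}.
\]
Let $J\to\infty$, $\varepsilon\to0$, $M\to\infty$, $\eta\to0$ and $B\to\infty$, in this order. The bound tends to $A_a\Gamma\kappa^\gamma$. Together with \eqref{lower}, this proves the theorem. \qed

\subsection{Proof of Proposition \ref{rating} (Rating-Dependent Bonuses)}

\emph{Part 1.} Let $\lambda$ be a cheapest design at $y$, and evaluate all information in the direction $v^y$. By \eqref{dual}, every design satisfies
\[
a\pi I-Q\le\pi(aI-I^a)\le(a-1)\pi,
\]
and \eqref{score} gives equality at $\lambda$. The sorted assignment of $\lambda$ therefore maximizes $\int_0^\infty(\pi I_{e(q)}-q^{a-1}w_{e(q)})\,dq$ over assignments of finite mass. A pointwise maximizer has finite mass, so the sorted assignment is pointwise optimal almost everywhere. Hence each task $(l,R)$ in use maximizes $I_e-tw_e$ over all $R\subset X$, including $R=\emptyset$, for some $t>0$.

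Put $\phi=v^y_l/p_l$ and $O=X\setminus R$. Then
\[
I_e-tw_e=\sum_{x\in X}p_l(x)\phi(x)^2-t+\max_b\sum_{x\in O}p_l(x)\big[t-(\phi(x)-b)^2\big].
\]
For nonempty $O$, the maximizing $b$ is the conditional mean of $\phi$ on $O$. The last term equals $tp_l(x)>0$ for $O=\{x\}$, and it never exceeds $tp_l(O)$. So an optimal $O$ is nonempty and contains any $x$ with $p_l(x)>1/2$.

At an optimal pair $(O,b)$, the set $O$ contains every $x$ with $(\phi(x)-b)^2<t$, and there is at least one such $x$. It contains no $x$ with $(\phi(x)-b)^2>t$. Suppose that equality held for some $x$. Adding or removing $x$ would preserve the sum at $b$ while moving the conditional mean away from $b$. Reoptimizing $b$ would then give a strict improvement, which is impossible. Thus
\[
O=\{x:|\phi(x)-b|<\sqrt t\}.
\]

The score generated by rating $x$ equals $b$ on $O$ and $\phi(x)$ elsewhere. It is therefore a nondecreasing function of $\phi(x)$, for every task in use on product $l$. Apply \eqref{score} to the states in which product $l$ gives rating $x$ with certainty, keeping the other products fixed. It shows that the $\lambda$-weighted sum of these scores is $x$ plus a constant if $l=j$, and $-x$ plus a constant if $l=i$. So $x$ or $-x$ is a nondecreasing function of $\phi(x)$. This forces $\phi$ to be strictly monotone on $X$, and hence $O$ consists of consecutive ratings.

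\emph{Part 2.} A cheapest neutral design is feasible in the unrestricted regime. It uses $R=X$, so by part 1 it is not cheapest there. The price of information is thus strictly lower at every tie, and so is $\Gamma$.

\emph{Part 3.} With binary ratings, every nonempty $R$ is revealing, and tied risky products have the same distribution. By the proof of Lemma \ref{design}, every feasible design has total mass at least $(\sigma_i+\sigma_j)^2$. This mass suffices using only the set $R\in\cR$ of least probability. The formula follows from the definition of $Q$. \qed

\begin{thebibliography}{99}\small
\bibitem{ACHW} Abernethy, J., Y. Chen, C.-J. Ho and B. Waggoner (2015). Low-cost learning via active data procurement. arXiv:1502.05774.
\bibitem{Ad22} Adusumilli, K. (2022). How to sample and when to stop sampling: The generalized Wald problem and minimax policies. arXiv:2210.15841.
\bibitem{Ad25} Adusumilli, K. (2025). Risk and optimal policies in bandit experiments. \emph{Econometrica} 93, 1003--1029.
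\bibitem{ARZ} Avery, C., P. Resnick and R. Zeckhauser (1999). The market for evaluations. \emph{American Economic Review} 89, 564--584.
\bibitem{El} Elfving, G. (1952). Optimum allocation in linear regression theory. \emph{Annals of Mathematical Statistics} 23, 255--262.
\bibitem{EMM} Even-Dar, E., S. Mannor and Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{Journal of Machine Learning Research} 7, 1079--1105.
\bibitem{HH} Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem{KAKQ} Komiyama, J., K. Ariu, M. Kato and C. Qin (2021). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.
\bibitem{KMP} Kremer, I., Y. Mansour and M. Perry (2014). Implementing the ``wisdom of the crowd''. \emph{Journal of Political Economy} 122, 988--1012.
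\bibitem{Lai} Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. \emph{Annals of Statistics} 15, 1091--1114.
\bibitem{MS} Moscarini, G. and L. Smith (2001). The optimal level of experimentation. \emph{Econometrica} 69, 1629--1644.
\bibitem{My} Myerson, R. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.
\bibitem{RWB} Rago, C., P. Willett and Y. Bar-Shalom (1996). Censoring sensors: A low-communication-rate scheme for distributed detection. \emph{IEEE Transactions on Aerospace and Electronic Systems} 32, 554--568.
\bibitem{RS} Roth, A. and G. Schoenebeck (2012). Conducting truthful surveys, cheaply. arXiv:1203.0353.
\bibitem{SBCA} Seldin, Y., P. Bartlett, K. Crammer and Y. Abbasi-Yadkori (2014). Prediction with limited advice and multiarmed bandits with paid observations. \emph{Proceedings of ICML}.
\bibitem{Si} Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 171--176.
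\bibitem{VH} Vaze, R. and M. K. Hanawal (2021). Continuous time bandits with sampling costs. arXiv:2107.05289.
\bibitem{ZCW} Zhang, K., X. Cheng and X. Weng (2022). Optimal pricing schemes in the presence of social learning and costly reporting. arXiv:2211.07362.
\bibitem{ZCW26} Zhang, K., X. Cheng and X. Weng (2026). Optimal pricing schemes in the presence of social learning and costly reporting. Working paper, version of January 21, 2026.
\end{thebibliography}

\end{document}
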